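\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\T}{\top}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\title{Strongly convex mean-field control with regular and singular controls under affine state-law constraints:\\ Time regularity and absence of interior jumps}
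\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.5in}

\begin{abstract}
We consider mean-field control with a regular and a singular control under finitely many almost sure affine constraints on the state and its mean. The dynamics are affine with constant coefficients, the regular control is unrestricted and acts on every coordinate, and the running cost is time-independent and strongly convex with Lipschitz derivatives. The optimality system is an FBSDE in which each equation is reflected by a constraint on the other. For positive intervention costs and under a Slater condition, we prove that in every square-integrable solution neither the singular control nor the adjoint process jumps in $(0,T)$. The dimension and the numbers of control directions and constraints are arbitrary, and the noise may be degenerate. We also show that the expected control and the expected multiplier have locally square-integrable densities. For a strongly convex terminal cost, and for one-sided or corridor constraints that the singular control can enforce, we construct a solution, so that these conclusions hold for every optimal control. The proof uses deterministic and random changes of clock and needs no regularity of a free boundary.
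\end{abstract}

\section{Introduction}

In mean-field control (MFC), a planner steers a large population whose members interact through their distribution; see \cite{CD}. Two features are common in models of reserves and inventories. Interventions have proportional costs, which leads to singular controls. Each member must also respect a rule that refers to the population, such as staying close to the average, which leads to almost sure state-law constraints.

A basic question about an optimal singular control is whether it acts by continuous reflection or can jump after the initial time. For a single agent, Soner and Shreve \cite{SS} obtained reflection in the plane by proving that the free boundary is regular. Budhiraja and Ross \cite{BR} did so for a class of state-constrained problems in the quadrant. In higher dimensions, Kruk \cite{Kruk} and Dianetti and Ferrari \cite{DF} characterize optimal controls by a modified Skorokhod problem that permits jumps, and Chen and Qian \cite{CQ} study the regularity of the value function under uniform ellipticity. For MFC with singular controls, dynamic programming is developed in \cite{DH}, and Amato, Cannerozzi and Ferrari \cite{ACF} identify the optimal policy in a scalar monotone follower problem without constraints.

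Constrained MFC with regular controls is studied in \cite{GPW,Dau,BWYa}. In particular, Daudin \cite{Dau} proves Lipschitz regularity of optimal feedbacks under a constraint on the law; a deterministic predecessor is \cite{Hag}. Bo, Wang and Yu \cite{BWY} combined singular controls with almost sure state-law constraints. They were led to a cross-coupled FBSDE: the forward equation is pushed when the adjoint process reaches a boundary, and the backward equation is pushed when the state does. They address existence, uniqueness and stability, but not the form of the optimal control.

The goal of this paper is to show that, in the strongly convex case, solutions of this system have no interior jumps. The difficulty is specific to state-law constraints. An individual faces walls that move with the mean of the state, and prices that move with the mean of the multiplier. Both are unknown, and a priori they only have bounded variation. This is too rough for the free boundary methods above. Moreover, the two reflections can act at the same instant.

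We work with affine dynamics and constraints with constant coefficients, an unrestricted regular control acting on every coordinate, a strongly convex running cost with Lipschitz derivatives, and a Slater condition (Assumption~\ref{ass1}). Our first contribution concerns averages. For every square-integrable solution of the FBSDE, the expected singular control and the expected multiplier belong to $H^1_{\rm loc}(0,T)$ (Theorem~\ref{thm:sobolev}). We prove this by comparing the solution with a copy run on a perturbed deterministic clock. This is a stochastic form of regularity via duality; see \cite{San}.

Our second and main contribution concerns paths. Under the same assumption, the state, the adjoint process and the singular control are continuous on $(0,T)$, and the multiplier can be chosen continuous there (Theorem~\ref{thm:main}). We know of no earlier result of this kind under state-law constraints. The $H^1$ bounds allow each agent to run on a random clock of its own. This yields a maximal inequality for the martingale part of the adjoint process (Lemma~\ref{lem:max}), which takes the place of a second derivative bound on a value function. From it we derive a corner condition of Weierstrass--Erdmann type that no jump can satisfy. The decisive step is a logarithmic divergence, modelled on Gundy's reverse maximal inequality \cite{Gun}. It is combined with resampling the noise on a short interval, a device studied systematically in \cite{GY}.

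Third, we show that these results describe all optimal controls when, in addition, the terminal cost is strongly convex and the constraints are of one-sided or corridor type (Assumption~\ref{ass2}, Theorem~\ref{thm:exist}). This requires multipliers that are measures, as in Rockafellar's deterministic theory \cite{Roc}. With nondegenerate noise, the singular control and the multipliers of constraints that involve the individual state are singular on almost every path (Corollary~\ref{cor}). Thus the square-integrable densities used in \cite{BWY} are available, in general, only after taking expectations.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:fbsde} introduces the FBSDE and relates it to optimal controls. Section~\ref{sec:clock} contains the estimates obtained by changes of clock. Section~\ref{sec:cont} proves the main theorem and gives an example. The \hyperref[app]{Appendix} contains the existence proof.

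\medskip
{\small\noindent{\bf Notations.} Inequalities between vectors and the negative part $x^-$ are componentwise. We write $\Delta U_t=U_t-U_{t-}$, $\Law(\xi)$ for the law of $\xi$, and $\|\xi\|_2$ for its $L^2$ norm. The Wasserstein distance on $\Pc_2$ is $\mathcal W_2$, and $\E_t,\Pb_t$ denote conditioning on $\F_t$. The space $\Lb^2$ consists of progressive processes with $\E\int_0^T|U_t|^2\d t<\infty$, and $\Sb^2$ of c\`adl\`ag adapted processes with $\E\sup_t|U_t|^2<\infty$. The set $\mathcal A^k$ consists of the nondecreasing $\R^k_+$-valued elements of $\Sb^2$, with $U_{0-}:=0$. Constants $C$ may change from line to line.}

\section{Problem Formulation}\label{sec:form}

\subsection{MFC with singular control and state-law constraints}

Let $W$ be an $r$-dimensional Brownian motion and let $\xi\in L^2(\Omega;\R^n)$ be independent of $W$. The filtration $(\F_t)_{t\in[0,T]}$ is the augmentation of the one they generate, so all martingales are continuous. A control is a pair $(\alpha,\zeta)\in\Lb^2\times\mathcal A^k$, with $\alpha$ valued in $\R^n$. Its state satisfies $X_{0-}=\xi$ and
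\begin{equation}\label{eq:X}
X_t=\xi+\int_0^t\big(BX_s+\bar Bm_s+b+\alpha_s\big)\d s+\sigma W_t+G\zeta_t,\qquad m_t:=\E X_t.
\end{equation}
Here $B,\bar B\in\R^{n\times n}$, $b\in\R^n$, $\sigma\in\R^{n\times r}$ and $G\in\R^{n\times k}$. Let $\phi(x,m)=Ax+\bar Am+a$, with $A,\bar A\in\R^{d\times n}$ and $a\in\R^d$. A control is admissible if, almost surely,
\begin{equation}\label{eq:con}
\varphi_t:=\phi(X_t,m_t)\ge0\qquad\text{for all }t\in[0,T).
\end{equation}
By right-continuity this is the same as the $\d t\times\d\Pb$-a.e.\ constraint of \cite{BWY}. With $\mu_t=\Law(X_t)$ and $c\in\R^k$, the planner minimizes over admissible controls
\begin{equation}\label{eq:J}
J(\alpha,\zeta)=\int_0^Tf(\mu_t)\d t+g(\mu_T)+\E\Big[\int_0^T\ell(\alpha_t)\d t+c\cdot\zeta_T\Big].
\end{equation}
This includes costs of the usual form $f(\mu)=\int f_0(x,\mu)\mu(\d x)$.

\subsection{Standing assumptions}

\begin{ass}\label{ass1}
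There is $\beta>0$ such that the following hold.
\begin{itemize}
\item[\rm(A1)] The maps $f,g:\Pc_2(\R^n)\to\R$ are Lions-differentiable, with derivatives $F(x,\mu)=\partial_\mu f(\mu)(x)$ and $\Psi(x,\mu)=\partial_\mu g(\mu)(x)$ that are Lipschitz on $\R^n\times\Pc_2(\R^n)$.
\item[\rm(A2)] The maps $U\mapsto f(\Law(U))-\frac\beta2\E|U|^2$ and $U\mapsto g(\Law(U))$ are convex on $L^2(\Omega;\R^n)$.
\item[\rm(A3)] The function $\ell:\R^n\to\R$ has a Lipschitz gradient, and $\ell-\frac\beta2|\cdot|^2$ is convex.
\item[\rm(A4)] We have $c>0$, and $\phi(x_0,x_0)>0$ for some $x_0\in\R^n$.
\end{itemize}
\end{ass}

\begin{ass}\label{ass2}
The map $U\mapsto g(\Law(U))-\frac\beta2\E|U|^2$ is convex, and one of the following holds.
\begin{itemize}
\item[\rm(B1)] {\rm(One-sided case.)} $G\lambda\neq0$ for all $\lambda\in\R^k_+\setminus\{0\}$. Moreover, for some $\lambda_0\in\R^k_+$ we have $(A+\bar A)G\lambda_0>0$, and $(AG\lambda_0)_j>0$ whenever the $j$-th row of $A$ is nonzero.
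\item[\rm(B2)] {\rm(Corridor case.)} $G\R^k_+=\R^n$, $\bar A=-AK$ for some $K\in\R^{n\times n}$, $a>0$, and the set $\{x:Ax+a\ge0\}$ is bounded.
\end{itemize}
\end{ass}

Assumption~\ref{ass1} is in force throughout. Assumption~\ref{ass2} is used only to construct a solution of the FBSDE.

Apply the monotonicity of the gradients in (A2) to two random variables that equal $x$ and $x'$ on an event of small probability, and coincide, with conditional law $\mu$, off that event. Dividing by the probability and letting it vanish gives
\begin{equation}\label{eq:mono}
(F(x,\mu)-F(x',\mu))\cdot(x-x')\ge\beta|x-x'|^2,\qquad(\Psi(x,\mu)-\Psi(x',\mu))\cdot(x-x')\ge0.
\end{equation}
By (A3), $\nabla\ell$ is a bi-Lipschitz bijection of $\R^n$.

\section{The Constrained FBSDE and Existence of Optimal Controls}\label{sec:fbsde}

Given a state $X$ and a cumulative multiplier $\eta\in\mathcal A^d$, set $p_t=\E\eta_t$. The adjoint equation, for $t\in\{0-\}\cup[0,T]$, is
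\begin{equation}\label{eq:Y}
Y_t=\Psi(X_T,\mu_T)+\int_t^Tq_s\d s-A^\T(\eta_T-\eta_t)-\bar A^\T(p_T-p_t)-\int_t^TZ_s\d W_s.
\end{equation}
Here and below,
\[
q_t:=F(X_t,\mu_t)+B^\T Y_t+\bar B^\T\E Y_t,\qquad v_t:=BX_t+\bar Bm_t+b+\alpha_t,\qquad w_t:=c+G^\T Y_t.
\]
A priori $X$ and $Y$ may jump together, so we fix a convention. For $0<t<T$ put $U^\circ_t=(U_{t-}+U_t)/2$. For forward quantities ($X,m,\varphi$) put $U_0^\circ=U_0$ and $U_T^\circ=U_{T-}$. For backward quantities ($Y,w$) put $U^\circ_0=U_{0-}$ and $U^\circ_T=U_T$. Then $\Delta(X\cdot Y)=Y^\circ\cdot\Delta X+X^\circ\cdot\Delta Y$ on $[0,T]$, and the product rule has no further jump term.

\begin{definition}\label{def:sol}
A solution of the constrained FBSDE consists of a control $(\alpha,\zeta)$, its state $X$, and $(Y,Z,\eta)\in\Sb^2\times\Lb^2\times\mathcal A^d$, such that \eqref{eq:con} and \eqref{eq:Y} hold, $\nabla\ell(\alpha_t)=-Y_t$, $w_t\ge0$ for $t\in\{0-\}\cup[0,T]$, and
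\begin{equation}\label{eq:comp}
\int_{[0,T]}w^\circ\cdot\d\zeta=\int_{[0,T]}\varphi^\circ\cdot\d\eta=0\qquad\text{a.s.}
\end{equation}
\end{definition}

\begin{remark}
This is the system of {\rm\cite[Section 5]{BWY}}, except that $\d\eta$ need not have a density. The change is necessary, because {\rm\cite[Theorem 4.2]{BWY}} fails as stated in the following example. Minimize $\E[\int_0^TX_t^2\d t+\zeta_T]$ subject to $X=W+\zeta\ge0$, in dimension one and without regular control. Reflected Brownian motion is optimal, being pathwise minimal. Its zero set is Lebesgue-null, so a multiplier with a density vanishes, and the cost multiplier equals one. Then $Y_t=2\E_t\int_t^TX_s\d s\ge0$, and complementarity forces $\zeta=0$, which is false. We use no result of {\rm\cite{BWY}} below.
\end{remark}

Integrals against $\d\zeta$ and $\d\eta$ without limits are over $[0,T]$.

\begin{lemma}\label{lem:dual}
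Fix a solution, with cost $J$. Let $X'$ solve \eqref{eq:X} for a control $(\alpha',\zeta')$, not necessarily admissible, with $\sigma W$ replaced by $\int\sigma'\d W$ for a bounded progressive $\sigma'$. Its cost $J'$ satisfies
\begin{align}\label{eq:dual}
J'-J\ge{}&\frac\beta2\E\int_0^T\big(|X'-X|^2+|\alpha'-\alpha|^2\big)\d t\nonumber\\
&+\E\Big[\int_0^T\tr\big((\sigma'-\sigma)^\T Z\big)\d t+\int w^\circ\cdot\d\zeta'+\int(\varphi')^\circ\cdot\d\eta\Big].
\end{align}
In particular $(\alpha,\zeta)$ is optimal.
\end{lemma}

\begin{proof}
Write $\delta U=U'-U$, and let
\[
DJ:=\E\Big[\Psi(X_T,\mu_T)\cdot\delta X_T+c\cdot\delta\zeta_T+\int_0^T\big(F(X,\mu)\cdot\delta X+\nabla\ell(\alpha)\cdot\delta\alpha\big)\d t\Big]
\]
be the first variation of the cost. Apply the product rule to $\delta X\cdot Y$. The stochastic integrals are martingales by the BDG inequality, and the terms with $B,\bar B$ cancel in expectation. Also $\E\int\bar A\delta X^\circ\cdot\d p=\E\int\bar A\delta m^\circ\cdot\d\eta$. Using only \eqref{eq:X} and \eqref{eq:Y}, we obtain
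\begin{equation}\label{eq:id}
DJ=\E\Big[\int_0^T\big((\nabla\ell(\alpha)+Y)\cdot\delta\alpha+\tr(\delta\sigma^\T Z)\big)\d t+\int w^\circ\cdot\d\delta\zeta+\int\delta\varphi^\circ\cdot\d\eta\Big].
\end{equation}
Now use $\nabla\ell(\alpha)=-Y$, \eqref{eq:comp}, (A2) and (A3).
\end{proof}

A solution is a nonanticipative functional of $(\xi,W)$, so it can be evaluated at any pair with the same law. We write $\Theta=(X,Y)$. The next lemma is the usual monotonicity computation for FBSDEs \cite{PW}, applied to two copies of one solution.

\begin{lemma}\label{lem:mono}
There is $\beta'>0$ with the following property. Let $t\in(0,T)$, and let $(\xi',W')$ have the law of $(\xi,W)$. Suppose that $W$ and $W'$ have the same increments after $t$, and that these are independent of $\mathcal G=\sigma(\xi,\xi',W_s,W'_s:s\le t)$. Then the solution evaluated at $(\xi',W')$ satisfies
\[
(X_t'-X_t)\cdot(Y'_t-Y_t)\ge\beta'\,\E\Big[\int_t^T|\Theta'_s-\Theta_s|^2\d s\,\Big|\,\mathcal G\Big].
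\]
\end{lemma}

\begin{proof}
The two copies share $\mu$, $m$, $p$ and $\E Y$. On $(t,T]$, up to a martingale,
\[
\d(\delta X\cdot\delta Y)=\big(\delta Y\cdot\delta\alpha-\delta X\cdot(F(X',\mu)-F(X,\mu))\big)\d s+\delta w^\circ\cdot\d\delta\zeta+\delta\varphi^\circ\cdot\d\delta\eta.
\]
The last two terms are nonpositive by \eqref{eq:comp}. The first is at most $-\beta(|\delta\alpha|^2+|\delta X|^2)\d s$, and $|\delta Y|\le C|\delta\alpha|$. Finally $\delta X_T\cdot\delta Y_T\ge0$ by \eqref{eq:mono}.
\end{proof}

The following result is proved in the \hyperref[app]{Appendix}.

\begin{theorem}\label{thm:exist}
Under Assumptions~\ref{ass1} and~\ref{ass2}, the constrained FBSDE has a solution. The optimal state and regular control are unique. Every optimal control forms a solution together with the same $(Y,Z,\eta)$.
\end{theorem}

\section{Time Regularity by Changes of Clock}\label{sec:clock}

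In this section and the next we fix a solution. The letter $I=[t_1,t_2]$ denotes a compact subinterval of $(0,T)$, and constants may depend on $I$ and on the solution. Set
\[
H_t=\tr(\sigma^\T Z_t),\qquad\Sigma=1+\sup_t|\Theta_t|^2+|\zeta_T|^2+|\eta_T|^2.
\]
Then $\E\Sigma<\infty$ and $|\alpha|+|v|+|q|\le C\Sigma^{1/2}$.

A \emph{clock} is an adapted process $\theta_t=\int_0^t\dot\theta_s\d s$ with $1/2\le\dot\theta\le2$ and $\theta_T=T$. Define $\check W$ by
\[
\check W_{\theta_t}=\int_0^t\dot\theta_s^{1/2}\d W_s.
\]
By L\'evy's theorem, $\check W$ is a Brownian motion for $\check\F_u=\F_{\theta^{-1}_u}$, and so is independent of $\xi$. Each $\theta_t$ is a stopping time of this filtration, and $\check\F_{\theta_t}=\F_t$. We mark with a check the solution evaluated at $(\xi,\check W)$. The process $X'_t=\check X_{\theta_t}$ is a competitor in Lemma~\ref{lem:dual}, with $\zeta'_t=\check\zeta_{\theta_t}$, $\sigma'=\dot\theta^{1/2}\sigma$, $m'_t=\E X'_t$ and
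\begin{equation}\label{eq:clock}
\alpha'_t=\check\alpha_{\theta_t}+(\dot\theta_t-1)\check v_{\theta_t}+\bar B(m_{\theta_t}-m'_t),\qquad\varphi'_t=\check\varphi_{\theta_t}+\bar A(m'_t-m_{\theta_t}).
\end{equation}
Its terminal and singular costs equal those of the solution.

\begin{theorem}[Regularity of averages]\label{thm:sobolev}
Under Assumption~\ref{ass1}, every solution satisfies, for each $I$ and all small $|h|$,
\begin{equation}\label{eq:H1}
\int_I\mathcal W_2^2\big(\Law(\Theta_{t+h}),\Law(\Theta_t)\big)\d t\le Ch^2.
\end{equation}
The functions $\E\zeta$, $p=\E\eta$ and $m$ are locally absolutely continuous on $(0,T)$, with derivatives in $L^2_{\rm loc}(0,T)$.
\end{theorem}

\begin{proof}
Take $\theta_t=t+h\chi(t)$, where $\chi\in C_c^\infty(0,T)$ equals one on $I$. This clock is deterministic, so $m'_t=m_{\theta_t}$ and $(\varphi')^\circ\ge0$. By \eqref{eq:dual},
\[
\frac\beta2\E\int_0^T\big(|X'-X|^2+|\alpha'-\alpha|^2\big)\d t\le J'-J-\int_0^T(\dot\theta_t^{1/2}-1)\E H_t\,\d t=:\Gamma(h).
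\]
Put $j(u)=\dot\theta(\theta^{-1}_u)=1+h\dot\chi(u)+O(h^2)$. After the substitution $u=\theta_t$, the running part of $J'$ becomes
\[
\int_0^T\Big(f(\mu_u)+\E\,\ell\big(\alpha_u+(j(u)-1)v_u\big)\Big)\frac{\d u}{j(u)}.
\]
Since $\nabla\ell$ is Lipschitz, $\Gamma(h)=h\Gamma_1+O(h^2)$ for a constant $\Gamma_1$. As $\Gamma(h)\ge0$ for both signs of $h$, we have $\Gamma_1=0$. By \eqref{eq:clock} and $Y=-\nabla\ell(\alpha)$, it follows that $\E\int_0^T|\check\Theta_{\theta_t}-\Theta_t|^2\d t\le Ch^2$. This gives \eqref{eq:H1}.

Let $\psi(t)=\E[(X_t-x_0)\cdot Y_t]$. Second moments are bounded, so \eqref{eq:H1} gives $\int_I|\psi(t+h)-\psi(t)|^2\d t\le Ch^2$. Being right-continuous, $\psi$ is therefore locally absolutely continuous on $(0,T)$, with $\dot\psi\in L^2_{\rm loc}$. The product rule and \eqref{eq:comp} give, on $(0,T)$,
\[
c\cdot\d\E\zeta_t+\phi(x_0,x_0)\cdot\d p_t=\E\big[Y_t\cdot v_t-(X_t-x_0)\cdot q_t+H_t\big]\d t-\d\psi(t).
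\]
The right side has a density in $L^2_{\rm loc}$. By (A4), so does each of the nonnegative measures $\d\E\zeta^i$ and $\d p^j$. The claim for $m$ follows from \eqref{eq:X}.
\end{proof}

In particular $\mu_t$ and $\E Y_t$ are continuous on $(0,T)$, and
\[
\kappa_t:=1+|\dot m_t|+|\dot p_t|\in L^2_{\rm loc}(0,T).
\]
We now let the clock be random. The constraint is then violated, because the agent is out of step with the population. The violation is of order $h$ in $L^2(\d t)$, and it is priced by $\dot p\in L^2_{\rm loc}$.

\begin{lemma}\label{lem:max}
For rational $t\in I$, let $H^*_t$ be the supremum of $0$ and of $u^{-1}\E_t\int_t^{t+u}H_s\d s$ over rational $u>0$ with $t+u\in I$. Then
\[
\Pb\Big(\sup_{t\in I\cap\mathbb Q}H^*_t>L\Big)\le C/L\qquad\text{for all }L>0.
\]
\end{lemma}

\begin{proof}
We claim that, with one constant $C$,
\begin{equation}\label{eq:S}
\E\int_I\gamma_tH_t\d t\le C\quad\text{for all bounded progressive }\gamma\ge0\text{ with }\int_I\gamma_t\d t\le1.
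\end{equation}
Granting this, take a finite set of pairs $(t,u)$ as in the statement, ordered by increasing $t$. Select the first pair whose conditional average exceeds $L$, and let $\gamma=u^{-1}\mathbf 1_{[t,t+u]}$, with $\gamma=0$ if there is none. By \eqref{eq:S}, a pair is selected with probability at most $C/L$. Letting the finite set increase proves the lemma.

To prove \eqref{eq:S}, fix $t_3\in(t_2,T)$. Let $\chi_t=\int_{t_1}^t\gamma_s\d s$ on $I$, let $\chi$ decrease linearly to zero on $[t_2,t_3]$, and let $\chi=0$ elsewhere. Then $0\le\chi\le1$ and $\int_0^T|\dot\chi|\d t\le2$. For small $h>0$, $\theta_t=t+h\chi_t$ is a clock with $t\le\theta_t\le t+h$. Below, $C$ does not depend on $\gamma$, while the $o(h)$ terms may.

Write $X'_t-\check X_t=\sigma(\check W_{\theta_t}-\check W_t)+V_t$, where
\[
|V_t|\le C\big(h\check\Sigma^{1/2}+|\check\zeta_{t+h}-\check\zeta_t|\big)\mathbf 1_{[t_1,t_3]}(t).
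\]
The Brownian term has mean zero given $\check\F_t$ and second moment at most $Ch$. Also $\int_0^T|V_t|\d t\le Ch\check\Sigma^{1/2}$ and $|V_t|\le C\check\Sigma^{1/2}$. Hence, by (A1),
\[
\int_0^T\big(f(\Law(X'_t))-f(\mu_t)\big)\d t\le\E\int_0^T\big(F(\check X_t,\mu_t)\cdot(X'_t-\check X_t)+C|X'_t-\check X_t|^2\big)\d t\le Ch.
\]
The same decomposition bounds $|m'_t-m_t|$, and \eqref{eq:X} bounds $|m_{\theta_t}-m_t|$. Together they give
\[
|m'_t-m_{\theta_t}|\le\omega_h(t):=C\big(h+|\E\zeta_{t+h}-\E\zeta_t|\big)\mathbf 1_{[t_1,t_3]}(t).
\]
By Theorem~\ref{thm:sobolev}, $\|\omega_h\|_{L^2(0,T)}\le Ch$. Next,
\[
\int_0^T\ell(\check\alpha_{\theta_t})\d t-\int_0^T\ell(\check\alpha_u)\d u=-h\int_0^T\ell(\check\alpha_{\theta_t})\dot\chi_t\d t\le Ch\check\Sigma.
\]
A Taylor expansion of $\ell$ in \eqref{eq:clock}, using again $\int|\dot\chi|\le2$, gives $\E\int_0^T(\ell(\alpha'_t)-\ell(\check\alpha_{\theta_t}))\d t\le Ch+o(h)$. Thus $J'-J\le Ch+o(h)$. Finally, by \eqref{eq:clock} and Theorem~\ref{thm:sobolev},
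\[
\E\int(\varphi')^\circ\cdot\d\eta\ge-C\int_{t_1}^{t_3}\omega_h(t)|\dot p_t|\d t\ge-Ch.
\]
Inserting these bounds in \eqref{eq:dual} yields $\frac h2\E\int_0^T\dot\chi_tH_t\d t\le Ch+o(h)$. Divide by $h$ and let $h\downarrow0$. Since $|\dot\chi|\le(t_3-t_2)^{-1}$ off $I$ and $H\in\Lb^2$, this proves \eqref{eq:S}.
\end{proof}

From now on we treat the two reflections together. Define the slack and the regulator
\[
\rho=(w,\varphi),\qquad R=(\zeta,\eta),
\]
both valued in $\R_+^{k+d}$ on $(0,T)$. By \eqref{eq:comp},
\begin{equation}\label{eq:comp2}
\rho_t\cdot\d R_t=\rho_{t-}\cdot\d R_t=0\qquad\text{on }(0,T).
\end{equation}
Let $\Theta^{t,u}$ be the solution obtained when the increments of $W$ on $(t,t+u]$ are replaced by those of an independent Brownian motion.

\begin{proposition}\label{prop:key}
There are $\F_t$-measurable variables $L_t$, $t\in I\cap\mathbb Q$, with $\sup_tL_t<\infty$ a.s., such that for all rational $t<t+u$ in $I$,
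\begin{equation}\label{eq:key}
\rho_t\cdot\E_t[R_{t+u}-R_t]+\beta'\,\E_t\int_{t+u}^T|\Theta_s-\Theta_s^{t,u}|^2\d s\le L_t\int_t^{t+u}\kappa_s\d s.
\end{equation}
\end{proposition}

\begin{proof}
For square-integrable $\F_t$-measurable $(x,y)$, the product rule and \eqref{eq:comp} give on $(t,t+u]$, up to a martingale,
\begin{align*}
\d\big((X_s-x)\cdot(Y_s-y)\big)={}&-(c+G^\T y)\cdot\d\zeta_s-\phi(x,m_s)\cdot\d\eta_s\\
&+\big(H_s+(Y_s-y)\cdot v_s+(X_s-x)\cdot(\bar A^\T\dot p_s-q_s)\big)\d s.
\end{align*}
We make two choices. For $(x,y)=(\E_tX_{t+u},Y_t)$,
\[
c+G^\T y=w_t,\qquad\phi(x,m_s)=\E_t\varphi_{t+u}+\bar A(m_s-m_{t+u})\ge\bar A(m_s-m_{t+u}).
\]
For $(x,y)=(X_t,\E_tY_{t+u})$,
\[
c+G^\T y=\E_tw_{t+u}\ge0,\qquad\phi(x,m_s)=\varphi_t+\bar A(m_s-m_t).
\]
In both cases the product vanishes at time $t$, and its conditional expectation at time $t+u$ is $\mathcal C:=\E_t[(X_{t+u}-\E_tX_{t+u})\cdot Y_{t+u}]$. The oscillation of $m$ on $[t,t+u]$ is at most $\int_t^{t+u}\kappa_s\d s$. Adding the two identities therefore gives
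\[
2\mathcal C+\rho_t\cdot\E_t[R_{t+u}-R_t]\le2uH_t^*+C\,\E_t[\Sigma]\int_t^{t+u}\kappa_s\d s.
\]
Given $\F_t$, the variables $\Theta_{t+u}$ and $\Theta^{t,u}_{t+u}$ are independent with the same law. So Lemma~\ref{lem:mono} at time $t+u$ bounds $2\mathcal C$ below by the second term of \eqref{eq:key}. Take $L_t=2H_t^*+C\E_t\Sigma$, and use Lemma~\ref{lem:max} and Doob's inequality.
\end{proof}

\section{Continuity of Optimal Controls and Multipliers}\label{sec:cont}

On $(0,T)$ the slack satisfies
\begin{equation}\label{eq:rho}
\d\rho_t=(D_t+e_t)\d t+Q\,\d R_t+\d M_t,
\end{equation}
where $M$ is a continuous square-integrable martingale and
\[
D_t=\begin{pmatrix}-G^\T q_t\\Av_t\end{pmatrix},\qquad e_t=\begin{pmatrix}G^\T\bar A^\T\dot p_t\\\bar A\dot m_t\end{pmatrix},\qquad Q=\begin{pmatrix}0&(AG)^\T\\AG&0\end{pmatrix}.
\]
The process $D$ is c\`adl\`ag, the function $e$ is deterministic and locally integrable, and $Q$ is symmetric.

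Call \emph{jump time} a stopping time $\tau$ with values in $(0,T)\cup\{\infty\}$ such that $\Delta\Theta_\tau\ne0$ on $\{\tau<\infty\}$. Countably many jump times exhaust the jumps of $\Theta$ in $(0,T)$. At a finite jump time,
\[
\Delta X_\tau=G\Delta\zeta_\tau,\qquad\Delta Y_\tau=A^\T\Delta\eta_\tau,\qquad\Delta\rho_\tau=Q\Delta R_\tau.
\]
Since $\E R$ is absolutely continuous on $(0,T)$, $\tau$ a.s.\ avoids any given Lebesgue-null subset of $(0,T)$. Thus a finite $\tau$ is a.s.\ a Lebesgue point of $(e,\kappa)$.

The next two lemmas give the sign of the drift of the slack just after and just before a jump. They express that the jump can be neither profitably delayed nor profitably advanced.

\begin{lemma}\label{lem:after}
For every jump time, $\Delta R_\tau\cdot(D_\tau+e_\tau)\ge0$ a.s.\ on $\{\tau<\infty\}$.
\end{lemma}

\begin{proof}
Put $\lambda=\Delta R_\tau$. For constants $\gamma,L>0$, work on the $\F_\tau$-event where $\tau<\infty$, $|\lambda|\le L$ and $\lambda\cdot(D_\tau+e_\tau)<-2\gamma$. By \eqref{eq:comp2}, $\lambda\cdot\rho_\tau=0$. If $\rho^i_\tau=0$, then $(Q\lambda)_i=\Delta\rho^i_\tau\le0$.

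Let $S$ be the first time after $\tau$, capped at $(\tau+T)/2$, at which $\lambda\cdot(D_t-D_\tau)>\gamma$ or $R^i_t>R^i_\tau$ for some $i$ with $\rho^i_\tau>0$. Right-continuity and \eqref{eq:comp2} give $S>\tau$. For $t\in[\tau,S)$, by \eqref{eq:rho} and the symmetry of $Q$,
\[
0\le\lambda\cdot\rho_t\le-\gamma(t-\tau)+L\int_\tau^t|e_s-e_\tau|\d s+\lambda\cdot(M_t-M_\tau).
\]
The right side is continuous, so it is also nonnegative at $S$. Optional stopping at $S\wedge(\tau+u)$ gives $\gamma\E_\tau[(S-\tau)\wedge u]=o(u)$ as $u\downarrow0$, since $\tau$ is a Lebesgue point. But $u^{-1}\E_\tau[(S-\tau)\wedge u]\to1$. So the event is null.
\end{proof}

The opposite sign is harder to obtain, because the jump time is not known beforehand and a nonnegative process with positive drift can reach zero. We show that it can do so only if the waiting time has a heavy tail, which \eqref{eq:key} excludes.

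\begin{lemma}\label{lem:before}
For every jump time, $\Delta R_\tau\cdot(D_{\tau-}+e_\tau)\le0$ a.s.\ on $\{\tau<\infty\}$.
\end{lemma}

\begin{proof}
Suppose that the inequality fails with positive probability.

\emph{Step 1: deterministic parameters.} For $\mathcal J\subset\{1,\dots,k+d\}$, fix finitely many generators of the polyhedral cone
\[
\Lambda_{\mathcal J}=\{\lambda\in\R_+^{k+d}:(Q\lambda)_i\ge0\text{ for all }i\in\mathcal J\}.
\]
For $\mathcal J=\{i:\rho^i_{\tau-}=0\}$ we have $\Delta R_\tau\in\Lambda_{\mathcal J}$, because $\rho_\tau\ge0$. Write $\Delta R_\tau$ as a nonnegative combination of generators. One of the terms has a positive product with $D_{\tau-}+e_\tau$, and we decrease its coefficient to a positive rational number. Also, by \eqref{eq:comp2}, $R^i$ is constant just before $\tau$ for $i\notin\mathcal J$.

By countable additivity and the existence of left limits, there are deterministic $\mathcal J$, $\lambda\in\Lambda_{\mathcal J}$, $I=[t_1,t_2]$, $\vartheta\in\R^{2n}$, $\delta>0$, $L\geq1$, and $\gamma_1,\gamma_2\in\R$ with $\gamma:=\gamma_1+\gamma_2>0$, such that the following event $E\in\F_\tau$ has positive probability:
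\begin{itemize}
\item[(a)] $\tau\in(t_1,t_2)$ is a Lebesgue point of $(e,\kappa)$, and
\[
\Delta R_\tau\ge\lambda,\qquad|\Theta_\tau-\vartheta|>2\delta,\qquad\lambda\cdot e_\tau\ge\gamma_2,\qquad\kappa_\tau\le L;
\]
\item[(b)] for all $t\in[t_1,\tau)$,
\begin{equation}\label{eq:good}
|\Theta_t-\vartheta|\le\delta,\quad\lambda\cdot D_t\ge\gamma_1,\quad R^i_t=R^i_{t_1}\text{ for }i\notin\mathcal J,\quad L_t\le L\text{ if }t\in\mathbb Q.
\end{equation}
\end{itemize}
Redefine $\tau=\infty$ off $E$, so that $E=\{\tau<\infty\}$. Put $N_t=\lambda\cdot\rho_t\ge0$. By \eqref{eq:comp2}, $N_{\tau-}=0$ on $E$. These parameters are now fixed. Let $\eps\in(0,1/4)$ satisfy $16|\lambda|\eps\le\gamma$.

\emph{Step 2: a time shortly before the jump.} For $h_0>0$, let $E(h_0)$ be the subset of $E$ on which $[\tau-h_0,\tau+h_0]\subset I$, $|\Theta-\vartheta|>2\delta$ on $[\tau,\tau+h_0]$, and
\[
\int_{\tau-u}^{\tau+u}\big(|e_t-e_\tau|+|\kappa_t-\kappa_\tau|\big)\d t\le\eps^2u\qquad\text{for all }0<u\le h_0.
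\]
These events increase to $E$ as $h_0\downarrow0$. Hence there are $h_0$ and an interval $(s',s'']\subset I$ of length at most $\eps h_0/4$ such that $E'=E(h_0)\cap\{s'<\tau\le s''\}$ satisfies $\Pb_\tau(E')>1-\eps$ with positive probability. The martingale $\Pb_t(E')$ is continuous. So there are a rational $s\in(s',s'')$ and an event $O\in\F_s$ of positive probability on which
\[
s<\tau,\qquad\Pb_s(E')>1-\eps.
\]
In particular \eqref{eq:good} holds at time $s$, a.s.\ on $O$.

On $O$, let $h$ be the smallest integer power of two with $\Pb_s(\tau\le s+h)\ge1/2$. Then $0<h\le\eps h_0/2$ and $\Pb_s(\tau>s+h/2)\ge1/2$. Shrinking $O$, we may assume that $h$ is constant. For the rest of the proof, $\Pb$ and $\E$ are conditioned on $O$.

The event $E'\cap\{\tau\le s+h\}$ has positive probability. Let $t_0$ be a value taken by $\tau$ on it. Then $[s,s+2h/\eps]\subset I$, and we have the deterministic bounds
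\begin{equation}\label{eq:leb}
\int_s^{s+2h/\eps}\big(|e_t-e_{t_0}|+|\kappa_t-\kappa_{t_0}|\big)\d t\le2\eps h,\qquad\lambda\cdot e_{t_0}\ge\gamma_2,\qquad\kappa_{t_0}\le L.
\end{equation}
Put $C_1=L(L+1)$. For $u\in[h,h/\eps]$ and $t\in[s,s+u]$, the right side of \eqref{eq:key} is thus at most $C_1u$ on $\{L_t\le L\}$.

\emph{Step 3: the waiting time has a heavy tail.} Let $\pi(u)=\Pb(\tau>s+u)$. We claim that
\begin{equation}\label{eq:tail}
\pi(u)\ge c_0h/u\quad\text{for }h\le u<h/\eps,\qquad\text{where }c_0=\frac{\gamma}{48C_1+12\gamma}.
\end{equation}
By right-continuity we may take $u$ rational. Let $S_1$ be the minimum of $\tau$, $s+u$ and the first time after $s$ at which \eqref{eq:good} fails. Let $S_2=\inf\{t\ge s:N_t>2C_1u\}$ and $S=S_1\wedge S_2$.

For rational $t\in[s,S_1)$, and for $t=s$, the inequality $\Delta R_\tau\ge\lambda$ and \eqref{eq:key} give
\[
N_t\,\Pb_t(\tau\le t+u)\le\rho_t\cdot\E_t[R_{t+u}-R_t]\le C_1u.
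\]
In particular $N_s\le2C_1u$. Moreover, at such a time $N_t>2C_1u$ implies $\Pb_t(\tau>s+u)\ge1/2$. Stop at the first such time in a finite set of rationals, and let the set increase. Since $N$ is right-continuous, we get $\Pb(S_2<S_1)\le2\pi(u)$. As $S_1=\tau$ on $\{\tau\le s+u\}$, it follows that
\begin{equation}\label{eq:three}
\Pb(S<\tau)\le3\pi(u).
\end{equation}

Consider the continuous process
\[
\widetilde N_t=N_s+\int_s^t\lambda\cdot(D_{t'}+e_{t'})\d t'+\lambda\cdot(M_t-M_s).
\]
On $[s,S)$ we have $N_t-\widetilde N_t=Q\lambda\cdot(R_t-R_s)\ge0$, by \eqref{eq:good} and $\lambda\in\Lambda_{\mathcal J}$. Therefore $\widetilde N_S\le2C_1u$, and $\widetilde N_S\le N_{\tau-}=0$ on $\{S=\tau\}$. Optional stopping, \eqref{eq:leb} and \eqref{eq:three} now give
\[
6C_1u\,\pi(u)\ge\E\widetilde N_S\ge\gamma\E[S-s]-2|\lambda|\eps h\ge\frac{\gamma h}2\Big(\frac12-3\pi(u)\Big)-\frac{\gamma h}8.
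\]
Since $h\le u$, this is \eqref{eq:tail}.

\emph{Step 4: resampling.} Resample the noise on $(s,s+h]$, and let $\widehat\tau$ and $\widehat E'$ be the resulting copies of $\tau$ and $E'$. Given $\F_s$, the event $\{\widehat\tau\le s+h\}$ is independent of $W$ and has probability at least $1/2$. For $u\in[h,h/\eps]$, the event
\[
E'\cap\widehat E'\cap\{\widehat\tau\le s+h\}\cap\{\tau>s+u\}
\]
thus has probability at least $\pi(u)/2-2\eps$. On it, $|\Theta_{s+u}-\vartheta|\le\delta$. Also $|\Theta^{s,h}_{s+u}-\vartheta|>2\delta$, because $\widehat\tau\le s+u\le\widehat\tau+h_0$. So the second term of \eqref{eq:key}, for the pair $(s,h)$, gives
\[
C_1h\ge\beta'\delta^2\int_h^{h/\eps}\Big(\frac{\pi(u)}2-2\eps\Big)\d u\ge\beta'\delta^2h\Big(\frac{c_0}2\log\frac1\eps-2\Big).
\]
The constants $C_1,c_0,\beta',\delta$ do not depend on $\eps$. For small $\eps$ this is a contradiction.
\end{proof}

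We can now prove the main result.

\begin{theorem}[Absence of interior jumps]\label{thm:main}
Let Assumption~\ref{ass1} hold. For every solution in the sense of Definition~\ref{def:sol}, the processes $X$, $Y$, $\alpha$, $\zeta$ and $A^\T\eta$ are a.s.\ continuous on $(0,T)$. The multiplier $\eta$ can be replaced by one that is continuous on $(0,T)$, without changing the other components. If Assumption~\ref{ass2} also holds, then an optimal control exists and every optimal singular control is a.s.\ continuous on $(0,T)$.
\end{theorem}

\begin{proof}
At a finite jump time, Lemmas~\ref{lem:after} and~\ref{lem:before} give $\Delta R\cdot\Delta D\ge0$. Since $\mu$, $m$ and $\E Y$ are continuous and the terms with $B$ cancel,
\begin{align*}
0\le\Delta R\cdot\Delta D&=-\Delta X\cdot\Delta q+\Delta Y\cdot\Delta v\\
&=-\Delta X\cdot\big(F(X_\tau,\mu_\tau)-F(X_{\tau-},\mu_\tau)\big)+\Delta Y\cdot\Delta\alpha\le-\beta\big(|\Delta X|^2+|\Delta\alpha|^2\big).
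\end{align*}
Thus $\Delta X=0$ and $\Delta\alpha=0$, so $\Delta\Theta=0$. Hence every jump time is a.s.\ infinite, and $X$, $Y$, $\alpha$, $G\zeta$ and $A^\T\eta$ are continuous on $(0,T)$. By \eqref{eq:comp2}, $c\cdot\Delta\zeta=-Y\cdot G\Delta\zeta=0$ there, so $\Delta\zeta=0$.

Let $\eta^{\rm d}$ be the process of accumulated jumps of $\eta$ in $(0,T)$, and put $\widetilde\eta=\eta-\eta^{\rm d}+\E\eta^{\rm d}$. It is continuous on $(0,T)$ by Theorem~\ref{thm:sobolev}. Since $A^\T\eta^{\rm d}=0$ and $\E\widetilde\eta=p$, equation \eqref{eq:Y} is unchanged. Complementarity is preserved, because
\[
\int\varphi\cdot\d\E\eta^{\rm d}=\int(\bar Am+a)\cdot\d\E\eta^{\rm d}=\E\int\varphi\cdot\d\eta^{\rm d}=0.
\]
The last assertion follows from Theorem~\ref{thm:exist}.
\end{proof}

With nondegenerate noise the singular control has no absolutely continuous part either.

\begin{corollary}\label{cor}
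Under Assumption~\ref{ass1}, every solution has the following properties.
\begin{itemize}
\item[\rm(i)] For each $t\in(0,T)$, $Y_t$ and $\alpha_t$ are a.s.\ Borel functions of $X_t$.
\item[\rm(ii)] If the $j$-th row of $A\sigma$ is nonzero, then $\d\eta^j$ is a.s.\ singular with respect to $\d t$.
\item[\rm(iii)] If $\sigma\sigma^\T$ is invertible, then $\d\zeta$ is a.s.\ singular with respect to $\d t$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Given an $\F_t$-measurable variable $U$, take two copies of $(\xi,W|_{[0,t]})$ that are conditionally independent given a common value of $U$. Continue them with the same independent increments. By Lemma~\ref{lem:mono} and right-continuity,
\begin{equation}\label{eq:inj}
\Theta'_t=\Theta_t\quad\text{a.s.\ on }\{(X'_t-X_t)\cdot(Y'_t-Y_t)=0\}.
\end{equation}
For $U=X_t$, this says that the conditional law of $Y_t$ given $X_t$ is a point mass.

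(ii) On $(0,T)$, $\varphi^j$ is a continuous semimartingale whose quadratic variation grows at a positive constant rate. By the occupation times formula its zero set is Lebesgue-null. Now use \eqref{eq:comp2}.

(iii) Let $t\in(0,T)$ be a differentiability point of $\E\zeta$. We first show that $\mu_t$ has a density, by a one-step approximation as in \cite{FP}. Put $\nu_h=\mu_{t-h}*\mathcal N(0,h\sigma\sigma^\T)$. Then
\[
\|\nu_{2h}-\nu_h\|_{\rm TV}\le Ch^{-1/2}\E\big|X_{t-h}-X_{t-2h}-\sigma(W_{t-h}-W_{t-2h})\big|=O(h^{1/2}).
\]
So $\nu_{2^{-j}}$ converges in total variation, and its limit $\mu_t$ has a density.

Let $G_i$ be the $i$-th column of $G$. If $G_i=0$, then $w^i=c_i>0$. Otherwise let $\Pi$ be the orthogonal projection onto $G_i^\perp$, and take $U=(\Pi X_t,\mathbf 1_{\{w^i_t=0\}})$. On $\{w^i_t=0\}$, the vector $X'_t-X_t$ is parallel to $G_i$ and $Y'_t-Y_t$ is orthogonal to it. By \eqref{eq:inj}, $X_t$ is a Borel function of $\Pi X_t$ on this event, so it lies in a fixed Lebesgue-null set. Hence $\Pb(w^i_t=0)=0$ for a.e.\ $t$. Conclude by Fubini's theorem and \eqref{eq:comp2}.
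\end{proof}

We close with a variant of the interbank model of \cite{BWY}. We add a downward direction of intervention, a regular control and strongly convex cost terms. The reserve of a representative bank follows
\[
\d X_t=\big(b_1(\E X_t-X_t)+\alpha_t\big)\d t+\sigma\d W_t+\d\zeta^1_t-\d\zeta^2_t,\qquad|X_t-K\,\E X_t|\le a_0,
\]
where $b_1,K\in\R$ and $\sigma,a_0>0$. With positive constants $\beta_i$ and $c_i$, the cost is
\[
\E\Big[\int_0^T\big(\beta_1(X_t-\E X_t)^2+\beta_2X_t^2+\beta_3\alpha_t^2\big)\d t+\beta_4X_T^2+c_1\zeta^1_T+c_2\zeta^2_T\Big].
\]
Assumptions~\ref{ass1} and~\ref{ass2} hold, in case (B2). So lump-sum transfers can be optimal only at times $0$ and $T$. In between, the cumulative transfers $\zeta^1,\zeta^2$ of a bank are continuous and grow on a Lebesgue-null set of times. Their averages over all banks grow at locally square-integrable rates. By (B1), the same holds for the floor $X_t\ge K\,\E X_t-a_0$ with $K<1$ and upward transfers only.

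\begin{remark}
The regular control provides strong monotonicity in $Y$, which is also assumed in {\rm\cite[(C3)]{BWY}}. We use it to bound $\dot p$ and to exclude jumps of $Y$. We do not know whether Theorem~\ref{thm:main} has an analogue under state-law constraints when there is no regular control. Constraints that are nonlinear in the state are not covered either, since Step~1 of Lemma~\ref{lem:before} uses finitely generated cones. The initial time must be excluded, because a jump at $0$ is forced when $\xi$ violates the constraint.
\end{remark}

\appendix
\section*{Appendix: Proof of Theorem~\ref{thm:exist}}\label{app}

We use two known results.
\begin{itemize}
\item \emph{Koml\'os' theorem for increasing processes} \cite[Lemma 3.5]{Kab}. A sequence of nonnegative nondecreasing c\`adl\`ag adapted processes, with terminal values bounded in $L^1$, has a subsequence whose Ces\`aro means converge a.s., weakly as measures on $[0,T]$, to a process of the same kind.
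\item \emph{The Garsia--Neveu inequality} \cite[VI.99]{DM}. If $U$ is c\`adl\`ag, predictable and nondecreasing, and $\E_t[U_T-U_t]\le\E_t\Xi$ for all $t$, then $\|U_T-U_0\|_2\le2\|\Xi\|_2$. In our filtration every c\`adl\`ag adapted process is predictable.
\end{itemize}

\emph{Step 1: a strictly feasible control.} There is a square-integrable initial push after which $\phi(X^0_0,\E X^0_0)\ge2\delta_0$ componentwise, for a constant $\delta_0>0$. Under (B1) take $X^0_0=\xi+(s|\xi|+s')G\lambda_0$, with $s$ and then $s'$ large. Under (B2) take $X^0_0=0$.

For $\nu>0$ and $i\le r$, let $\d S^i=-\nu\tan(\nu S^i)\d t+\d W^i$ with $S^i_0=0$. The nonnegative process $-\log\cos(\nu S^i)$ has drift $\frac{\nu^2}2(1-\tan^2(\nu S^i))$. Hence $|S^i|<\pi/(2\nu)$ on $[0,T]$ and $\tan(\nu S^i)\in\Lb^2$. So $X^0_t=X^0_0+\sigma S_t$ is the state of a control $(\alpha^0,\zeta^0)$. For large $\nu$ it satisfies $\varphi^0\ge\delta_0$.

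\emph{Step 2: penalization.} Call \emph{extended control} a pair for which $\zeta_T\in L^2$ is weakened to $\zeta_T\in L^1$, $X\in\Lb^2$ and $X_T\in L^2$. Write $\mathbf x=(X,\alpha,X_T)$, an element of a Hilbert space. The cost is $\beta$-strongly convex in $\mathbf x$, and
\[
J\ge\tfrac\beta4\|\mathbf x\|^2+\E[c\cdot\zeta_T]-C.
\]
Suppose that $\mathbf x^j$ and $\E[c\cdot\zeta^j_T]$ converge. By Koml\'os' theorem, linearity of \eqref{eq:X} and Fatou's lemma, the limit of $\mathbf x^j$ comes from an extended control with
\begin{equation}\label{eq:fatou}
\E[c\cdot\zeta_T]\le\lim_j\E[c\cdot\zeta^j_T].
\end{equation}

Let $J^\eps=J+\frac1{2\eps}\E\int_0^T|\varphi_t^-|^2\d t$, with infimum $V^\eps\le J(\alpha^0,\zeta^0)$ over extended controls. Minimizing sequences are Cauchy in $\mathbf x$, so a minimizer $(\alpha^\eps,\zeta^\eps)$ exists. The quantities $\|\mathbf x^\eps\|$, $\E|\zeta^\eps_T|$ and $\eps^{-1}\E\int_0^T|(\varphi^\eps)^-|^2\d t$ are bounded. For $\eps'<\eps$,
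\[
V^{\eps'}\ge J^\eps(\alpha^{\eps'},\zeta^{\eps'})\ge V^\eps+\tfrac\beta2\|\mathbf x^{\eps'}-\mathbf x^\eps\|^2.
\]
So $\mathbf x^\eps$ converges as $\eps\downarrow0$.

Put $\eta^\eps_t=\eps^{-1}\int_0^t(\varphi^\eps_s)^-\d s$. For any extended control $(\alpha',\zeta')$, the first variation of $J$ at $(\alpha^\eps,\zeta^\eps)$ towards it satisfies
\begin{equation}\label{eq:VI}
DJ\ge\E\int(\varphi'-\varphi^\eps)\cdot\d\eta^\eps\ge\E\int\varphi'\cdot\d\eta^\eps.
\end{equation}
Taking the control of Step 1 and using convexity gives $\E|\eta^\eps_T|\le C$.

Let $(Y^\eps,Z^\eps)$ solve the linear mean-field BSDE \eqref{eq:Y} with data $(X^\eps,\eta^\eps)$. The process $Y^\eps$ is continuous. Combine the first inequality in \eqref{eq:VI} with \eqref{eq:id}, for $\delta\alpha\in\Lb^2$ and $\delta\zeta\in\mathcal A^k$. This gives $\nabla\ell(\alpha^\eps)=-Y^\eps$, and $w^\eps\ge0$ on $[0,T]$. Consequently $Y^\eps$ and $q^\eps$ converge in $\Lb^2$, and $Y_T^\eps$ converges in $L^2$.

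\emph{Step 3: second moments.} We show that $\eta^\eps_T$ is bounded in $L^2$, and drop the index $\eps$.

Assume (B1). Then $|\zeta_T|\le C|G\zeta_T|$, which is bounded in $L^2$ by \eqref{eq:X}. From $\lambda_0\cdot w_t\ge0$ and \eqref{eq:Y},
\[
\E_t\big[AG\lambda_0\cdot(\eta_T-\eta_t)\big]\le C\,\E_t\Big[1+|Y_T|+\int_0^T|q_s|\d s\Big].
\]
The Garsia--Neveu inequality bounds $\|\eta^j_T\|_2$ for the nonzero rows $j$ of $A$. For the other rows, $\eta^j$ is deterministic.

Assume (B2). Since $w\ge0$ and $G\R^k_+=\R^n$, the processes $Y$ and $\alpha$ are uniformly bounded. In the product rules that follow, the products and the finite variation terms are then dominated by integrable variables. So the local martingales are martingales, even though $\zeta_T$ is only known to be integrable. In particular \eqref{eq:id} holds for $\delta\zeta=-\zeta$, and \eqref{eq:VI} gives $\int w\cdot\d\zeta=0$.

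Put $\widetilde X=X-Km$. The function $m$ is uniformly bounded and has uniformly bounded variation. We have
\[
|\widetilde X|\le C(1+|\varphi^-|),\qquad Y\cdot G\,\d\zeta=-c\cdot\d\zeta,\qquad A\widetilde X\cdot\d\eta=(\varphi-a)\cdot\d\eta\le-a\cdot\d\eta.
\]
Comparing $F(X,\mu)$ with $F(Km,\mu)$ in \eqref{eq:mono} gives $-\widetilde X_s\cdot q_s\le C|\widetilde X_s|(1+\|X_s\|_2)$. It\^o's formula for $|Y|^2$ gives
\[
\E_t\int_t^T|Z_s|^2\d s\le C\,\E_t\Big[1+\int_t^T|q_s|\d s+|\eta_T-\eta_t|\Big].
\]
Apply the product rule to $\widetilde X\cdot Y$ on $(t,T]$. Bound $\tr(\sigma^\T Z)$ by a constant plus a small multiple of $|Z|^2$, and absorb the resulting term in $\eta$. Writing $|\cdot|_1$ for the $\ell^1$ norm, we obtain for $t\in\{0-\}\cup[0,T]$, with $\E_{0-}=\E_0$,
\begin{equation}\label{eq:pot}
\E_t\big[|\zeta_T-\zeta_t|_1+|\eta_T-\eta_t|_1\big]\le C|\widetilde X_t|+\E_t\Xi,
\end{equation}
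where
\[
\Xi=C\Big(1+|X_T|+\int_0^T(1+|\varphi_s^-|)\big(1+\|X_s\|_2+|\dot p_s|\big)\d s\Big).
\]
Since $\int_0^T|\dot p_s|\d s\le C$ and $|\dot p_s|\le\eps^{-1}\|\varphi_s^-\|_2$, Minkowski's inequality and Step 2 give $\|\Xi\|_2\le C$. As $\eta$ is continuous,
\[
\E|\eta_T|_1^2=2\E\int_0^T\E_t|\eta_T-\eta_t|_1\,\d|\eta_t|_1\le\frac C\eps\E\int_0^T(1+|\varphi_t^-|)|\varphi_t^-|\d t+2\E[\Xi|\eta_T|_1].
\]
The first term on the right is bounded by Step 2. Hence $\|\eta_T\|_2\le C$.

\emph{Step 4: the limit.} Take a sequence $\eps\downarrow0$ along which $\E[c\cdot\zeta^\eps_T]$ converges, $X_t^\eps$ converges in $L^2$ for a.e.\ $t$, and, under (B2), $\Xi^\eps$ converges weakly in $L^2$. Apply Koml\'os' theorem to $(\zeta^\eps,\eta^\eps)$, with limit $(\zeta,\eta)$. The limit of $\mathbf x^\eps$ comes from an extended control $(\alpha,\zeta)$. It satisfies \eqref{eq:con}, because $(\varphi^\eps)^-\to0$ in $\Lb^2$.

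Fatou's lemma gives $\eta_T\in L^2$, and also $\zeta_T\in L^2$ under (B1). Under (B2), it carries \eqref{eq:pot} to the limit for $t=0-$ and for a.e.\ $t$, hence for all $t$ by right-continuity. Now $\widetilde X$ is bounded on $[0,T)$. So the Garsia--Neveu inequality gives $\zeta_T-\zeta_0\in L^2$, and the case $t=0-$ gives $\zeta_0\in L^2$.

By Step 3, the Ces\`aro means of $\eta^\eps_t$ converge in $L^1$ for a.e.\ $t$ and for $t=T$. Pass to the limit in the $\F_t$-conditional expectation of \eqref{eq:Y}, and use martingale representation. We find that the limit of $Y^\eps$ has a version $Y\in\Sb^2$ that solves \eqref{eq:Y} with some $Z\in\Lb^2$, and that the Ces\`aro means of $Y^\eps_0$ converge to $Y_{0-}$. Thus $\nabla\ell(\alpha)=-Y$, and $w\ge0$ on $\{0-\}\cup[0,T]$.

Finally take $(\alpha',\zeta')=(0,0)$ in \eqref{eq:VI}. Then $\varphi'$ is continuous and in $\Sb^2$. By Step 3 the variables $\int\varphi'\cdot\d\eta^\eps$ are uniformly integrable. With \eqref{eq:fatou}, we get $DJ\ge\E\int\varphi'\cdot\d\eta$ at the limit control. By \eqref{eq:id}, this reads
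\[
\E\Big[\int w^\circ\cdot\d\zeta+\int\varphi^\circ\cdot\d\eta\Big]\le0.
\]
Both integrands are nonnegative, so \eqref{eq:comp} holds and we have a solution.

Under Assumption~\ref{ass2}, the term $\frac\beta2\E|X'_T-X_T|^2$ can be added to the right side of \eqref{eq:dual}. If $(\alpha',\zeta')$ is optimal, every term on that side vanishes. Hence $X'=X$, $\alpha'=\alpha$ and $\int w^\circ\cdot\d\zeta'=0$, which proves the remaining assertions.\qed

\end{document}
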